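\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\GStat}{\mathsf{GStat}}

\begin{document}
\title{Quantum Local Differential Privacy and the Gaussian Query Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally private measurements are equivalent to quantum statistical queries. We prove a corresponding equivalence for locally private \emph{channels}, whose quantum outputs may be measured collectively. It holds for non-interactive protocols with pure privacy $\epsilon\le1$, and for every problem of hypothesis testing or bounded mean-square estimation. In this setting, $m$ outputs of a private channel are equivalent to one sample of a classical Gaussian vector, with bounds that involve no dimension. The equivalence is tight up to universal constants when the maximally mixed state is among the outputs of the channel. In general it loses a polynomial factor in $m\epsilon^2$, and some polynomial loss is necessary.

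For classical data, our method replaces any non-interactive protocol with quantum messages by a classical one with at most $60$ times as many users, the same privacy and no larger mean-square error, at every sample size. For quantum data, it determines the non-interactive private sample complexity of learning an arbitrary class of pure states, up to constant factors in the number of users and in the accuracy. The results concern sample complexity, not running time.
\end{abstract}

\section{Introduction}
In the local model of differential privacy, users randomize their own data before sending it to an untrusted curator. Kasiviswanathan et al.\ \cite{KLNRS} showed that this model has the same power as statistical queries. Angrisani and Kashefi \cite{AK} proved the quantum counterpart: locally private measurements and quantum statistical queries (QSQs) \cite{AGY} simulate each other. Such equivalences are useful because they move questions about privacy into a model that is already well understood.

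The definition of quantum local privacy, however, is stated for channels \cite{HRF}. A user may send a quantum message, and the curator may measure all the messages together. The rejection-sampling argument of \cite{KLNRS,AK} produces one classical outcome at a time and does not reach these protocols. This matters even for classical data, where quantum messages are known to improve error exponents \cite{NPLB,Yos,JNL}. Exponents describe a fixed problem with many users. They leave open whether a collective measurement could save a factor growing with the dimension in a problem such as uniformity testing.

We show that a private channel is captured by its central limit approximation, even when the number of users is far smaller than the dimension. Consider an oracle that estimates \emph{all} observables of the message at once, whether or not they commute, with the Gaussian errors suggested by measuring each of them on $t$ copies. We call this a \emph{Gaussian query} of precision $t$. It is an instance of the classical Gaussian location model.

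\paragraph{Our contribution.}
We consider non-interactive protocols with pure privacy $\epsilon\le1$ and mean-square risk with bounded targets. This includes all tests between composite hypotheses. After two variance inequalities (Section~\ref{sec:var}), we prove the equivalence in Section~\ref{sec:equiv}.
\begin{itemize}
\item For every private channel, $O(t)$ messages are as good as a Gaussian query of precision $t$, up to a constant factor and an exponentially small term in the risk (Theorem~\ref{thm:down}).
\item Conversely, precision $O(m)$ is as good as any collective measurement on $m$ messages, provided that the channel is a measurement or has the maximally mixed state among its outputs. For arbitrary channels, precision $m\cdot\mathrm{poly}(m\epsilon^2)$ suffices at constant risk (Theorem~\ref{thm:up}). The degree of the polynomial tends to $1/2$ as $\epsilon\to0$, and $1/2$ is necessary (Proposition~\ref{prop:tight}).
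\end{itemize}
Section~\ref{sec:app} contains three applications. On classical data, quantum messages save at most a factor $60$ in the number of users, with no condition on the channels (Theorem~\ref{thm:classical}). For channels that remain private on entangled inputs, the equivalence with QSQs holds with non-adaptive queries and without dependence on the dimension (Theorem~\ref{thm:complete}). Finally, a packing number characterizes the sample complexity of every class of pure states (Theorem~\ref{thm:pure}).

We make no claim about interactive protocols, entanglement shared among users, approximate privacy, or search problems with an arbitrary loss.

\paragraph{Related work.}
Sample complexity bounds for privately distinguishing two states appear in \cite{CHR,NW}, and bounds for estimating an observable in \cite{NBL}. For classical inputs, \cite{NPLB,Yos,JNL} exhibit constant-factor quantum advantages in error exponents and related single-letter quantities. Bhalerao, Nuradha and Leditzky \cite{BNL} remove the curator's quantum memory when $\epsilon$ is so small, in terms of the dimension, that the channel breaks entanglement. We need no such condition.

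Quantum local asymptotic normality \cite{KG,YFG} also compares many copies of a state with a Gaussian model. It is sharp and covers general losses, but it concerns a shrinking neighborhood in a fixed dimension. Our comparison is global and non-asymptotic. The proofs use the products of unbiased state estimates familiar from classical shadows \cite{HKP}, Hoeffding's decomposition \cite{Hoe,GB}, and a tensorization argument of the kind used for quantum $\chi^2$-divergences \cite{CL}. Other borrowed ideas are credited where they are used.

\section{Preliminaries}
All systems are finite-dimensional and logarithms are natural. We write $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm of a matrix or tensor. Throughout,
\[
0<\epsilon\le1,\qquad R=e^\epsilon-1,\qquad \eta=\frac{e^\epsilon-1}{e^\epsilon+1}.
\]
Note that $R^2\le 2.96\,\epsilon^2$ and $\eta=\Theta(\epsilon)$.

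\subsection{Quantum local differential privacy}
A channel $\N$ is $\epsilon$-locally differentially private ($\epsilon$-LDP) if $\N(\rho)\le e^\epsilon\N(\rho')$ for all states $\rho,\rho'$. A \emph{reference state} for $\N$ is a state $\sigma$ such that
\begin{equation}\label{eq:ref}
e^{-\epsilon}\sigma\le\N(\rho)\le e^\epsilon\sigma\qquad\text{for all states }\rho .
\end{equation}
Every output of $\N$ is a reference state. We restrict the output space to the support of $\sigma$ and write matrices in an eigenbasis of $\sigma$, with eigenvalues $\sigma_a>0$. By \eqref{eq:ref},
\begin{equation}\label{eq:T}
\N(\rho)-\sigma=\sigma^{1/2}T_\rho\,\sigma^{1/2},\qquad \|T_\rho\|\le R .
\end{equation}
The \emph{spread} $\Lambda$ of $(\N,\sigma)$ is the largest ratio $\sigma_a/\sigma_b$ such that $\N(\rho)_{ab}\neq0$ for some $\rho$. It equals $1$ if $\sigma$ is maximally mixed, and also if $\N$ is a measurement and $\sigma$ is one of its outputs.

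In a \emph{non-interactive protocol}, each of $m$ users holds a copy of $\rho$ and applies an $\epsilon$-LDP channel to it. The curator then performs any POVM on the $m$ messages. The channels may differ between users and may depend on public randomness. For classical data, each user holds an independent sample from an unknown distribution on a finite set.

\subsection{Tasks and risk}\label{sec:risk}
A \emph{task} consists of a set $\Theta$ of input states and a target $g(\rho)$, for each $\rho\in\Theta$, in the unit ball of a Euclidean space of any dimension. A procedure with output $Y$ has \emph{risk}
\[
\sup_{\rho\in\Theta}\E\|Y-g(\rho)\|^2 .
\]
Projecting $Y$ onto the unit ball does not increase the risk.

Rounding $Y$ to the nearest element of a finite set containing the targets increases the risk by a factor of at most $4$. Hence our results apply to any loss on a finite set of answers that is a squared Euclidean distance. Examples are the probability of error in a test between any number of composite hypotheses, where the targets are orthonormal, and the disagreement between Boolean functions under a fixed distribution.

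\subsection{Gaussian queries}
Let $\Var_\sigma(A)=\Tr(\sigma A^2)-\Tr(\sigma A)^2$.

\begin{definition}[Gaussian query]
Let $\N$ be an $\epsilon$-LDP channel with reference state $\sigma$, and let $t>0$. The oracle $\GStat_\rho(\N,t)$ returns the classical description of a Gaussian random Hermitian matrix $G$ such that, for every observable $A$,
\[
\E\,\Tr(AG)=\Tr(A\,\N(\rho)),\qquad \Var\,\Tr(AG)=\Var_\sigma(A)/t .
\]
\end{definition}

In coordinates, let $I,X_1,\dots,X_q$ be an orthonormal basis of the Hermitian matrices for the inner product $\mathrm{Re}\,\Tr(\sigma AB)$, and put $u_j(\rho)=\Tr(X_j\N(\rho))$. Then $\Tr\,G=1$, and the vector $(\Tr(X_jG))_j$ is normal with mean $u(\rho)$ and covariance $I/t$. For traceless Hermitian $\Delta$, define
\begin{equation}\label{eq:norm}
\|\Delta\|_\sigma^2=\sum_j\Tr(X_j\Delta)^2=\sup_{A=A^\dag\neq0}\frac{\Tr(A\Delta)^2}{\Tr(\sigma A^2)}=\sum_{a,b}\frac{2|\Delta_{ab}|^2}{\sigma_a+\sigma_b}.
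\end{equation}
The harmonic mean is at most the arithmetic mean, so \eqref{eq:T} gives
\begin{equation}\label{eq:u}
\|u(\rho)\|^2=\|\N(\rho)-\sigma\|_\sigma^2\le\Tr(\sigma T_\rho^2)\le R^2 .
\end{equation}

\section{Variance inequalities}\label{sec:var}
Measuring a high-dimensional message usually produces an estimate with a large variance. Our first lemma shows that if a state can be estimated, by any means, with small enough variance, then every collective measurement can be imitated at no further cost. The relevant benchmark is
\[
V_\sigma(A)=\Tr(\sigma^{1/2}A\sigma^{1/2}A)-\Tr(\sigma A)^2=\min_{c\in\mathbb R}\|\sigma^{1/4}(A-cI)\sigma^{1/4}\|_2^2 .
\]

\begin{lemma}\label{lem:tensor}
Let $\kappa>0$. For $i\le m$, let $\tau_i$ and $\sigma^{(i)}$ be full-rank states with $\tau_i\ge\kappa\sigma^{(i)}$. Let $G_1,\dots,G_m$ be independent random Hermitian matrices such that
\[
\E\,G_i=\tau_i,\qquad \Var\,\Tr(AG_i)\le\kappa\,V_{\sigma^{(i)}}(A)\quad\text{for all Hermitian }A .
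\]
Let $Y$ be the vector-valued outcome of a POVM $\{E_y\}$ on $\tau=\tau_1\otimes\dots\otimes\tau_m$, and define
\[
\widehat Y=\sum_y y\,\Tr\big(E_y\,(G_1\otimes\dots\otimes G_m)\big).
\]
Then $\E\widehat Y=\E Y$, and $\E\|\widehat Y-g\|^2\le\E\|Y-g\|^2$ for every vector $g$.
\end{lemma}
\begin{proof}
The claim about the means follows from independence.

For Hermitian $B$, the map $P\mapsto\Tr(PBPB)$ is increasing on positive matrices. The square root is operator monotone, so the variational formula for $V$ gives $\kappa V_{\sigma^{(i)}}(A)\le V_{\tau_i}(A)$. Therefore
\[
\E\,\Tr(AG_i)^2\le\Tr(\tau_i^{1/2}A\tau_i^{1/2}A).
\]
In other words, $A\mapsto\Tr(AG_i)$ is a contraction into $L^2$ from the real Hilbert space of Hermitian matrices with inner product $\Tr(\tau_i^{1/2}A\tau_i^{1/2}B)$. A tensor product of Hilbert space contractions is a contraction. Hence every Hermitian $Z$ on the joint system satisfies
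\[
\E\,\Tr\big(Z(G_1\otimes\dots\otimes G_m)\big)^2\le\Tr(\tau^{1/2}Z\tau^{1/2}Z)\le\Tr(\tau Z^2).
\]
Apply this to $Z_k=\sum_y(y_k-g_k)E_y$. Since $V_{\sigma^{(i)}}(I)=0$, each $G_i$ has trace one almost surely, so the left side is $\E(\widehat Y_k-g_k)^2$. Moreover $Z_k^2\le\sum_y(y_k-g_k)^2E_y$. Summing over $k$ completes the proof.
\end{proof}

The second lemma goes from classical functions to observables. For a smooth $F:\mathbb R^q\to\mathbb R$, let $D^kF(u)$ be its tensor of $k$-th derivatives at $u$, and set
\[
\|F\|_{u,s}^2=\sum_{k\ge0}\frac{\|D^kF(u)\|_2^2}{k!\,s^k}.
\]
For vector-valued $F$ we sum this expression over the coordinates.

\begin{lemma}\label{lem:ustat}
Let $\N$ be $\epsilon$-LDP with reference state $\sigma$, and let $s=m/(2e^2)$. For every real polynomial $P$ on $\mathbb R^q$ of degree at most $m$, there is an observable $B$ on $m$ messages such that, for all states $\rho$ and all $c\in\mathbb R$,
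\[
\Tr\big(\N(\rho)^{\otimes m}(B-cI)^2\big)\le\|P-c\|_{u(\rho),s}^2 .
\]
\end{lemma}
\begin{proof}
There is a unique symmetric multi-affine function $\widetilde P(x_1,\dots,x_m)$ with $\widetilde P(x,\dots,x)=P(x)$. By uniqueness and Taylor's formula, for \emph{every} $u$,
\begin{equation}\label{eq:polar}
\widetilde P(x_1,\dots,x_m)=\sum_{k=0}^m\frac1{k!\binom mk}\sum_{|J|=k}D^kP(u)\big[(x_i-u)_{i\in J}\big].
\end{equation}
Define $B$ by substituting for $x_i$ the tuple $(X_1,\dots,X_q)$ acting on the $i$-th message. Each monomial contains at most one factor from each message, so $B$ is well defined and Hermitian.

Fix $\rho$, and use \eqref{eq:polar} with $u=u(\rho)$. Each $X_j-u_j$ has mean zero in $\N(\rho)$. Terms with different sets $J$ are therefore orthogonal for the inner product $\Tr(\N(\rho)^{\otimes m}A^\dag A')$.

Let $C_{jl}=\Tr(\N(\rho)(X_j-u_j)(X_l-u_l))$. As matrices indexed by $j,l$,
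\[
0\le C\le\big(\Tr(\N(\rho)X_jX_l)\big)\le e^\epsilon\big(\Tr(\sigma X_jX_l)\big)\le2eI .
\]
The last step holds because a positive semidefinite matrix with real part $I$ is at most $2I$. Thus the operator $D^kP(u)[\cdots]$ attached to a set of size $k$ has squared norm at most $(2e)^k\|D^kP(u)\|_2^2$. It follows that
\[
\Tr\big(\N(\rho)^{\otimes m}(B-cI)^2\big)\le(P(u)-c)^2+\sum_{k=1}^m\frac{(2e)^k\|D^kP(u)\|_2^2}{k!\cdot k!\binom mk}.
\]
Finally, $k!\binom mk\ge(m!)^{k/m}\ge(m/e)^k$.
\end{proof}

\section{Learning from private channels is equivalent to learning from Gaussian queries}\label{sec:equiv}
In this section we fix an $\epsilon$-LDP channel $\N$, a reference state $\sigma$ and a task $(\Theta,g)$. All users apply $\N$.

\subsection{Replacing a Gaussian query with private messages}
\begin{theorem}\label{thm:down}
Suppose that some estimator achieves risk $r$ from one call to $\GStat_\rho(\N,t)$. For every integer $m\ge120t$, there is a POVM on $\N(\rho)^{\otimes m}$, with outcomes in $g(\Theta)$, whose risk is at most $4r+2\cdot3^{-m}$.
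\end{theorem}
\begin{proof}
Let $f$ be the estimator, with values in the unit ball. Define $F(u)=\E f(u+Z/\sqrt t)$, where $Z$ is standard normal in $\mathbb R^q$. The function $F$ is entire, and $t^{-k/2}D^kF(u)$ is the tensor of $k$-th Hermite coefficients of $z\mapsto f(u+z/\sqrt t)$. Parseval's identity gives, for every vector $g$,
\begin{equation}\label{eq:parseval}
\|F-g\|_{u,t}^2=\E\|f(u+Z/\sqrt t)-g\|^2 .
\end{equation}
Let $s=m/(2e^2)$, so that $t\le s/8$. For $\rho\in\Theta$ and $u=u(\rho)$, we obtain
\[
\|F-g(\rho)\|_{u,s}\le\|F-g(\rho)\|_{u,t}\le\sqrt r .
\]

We next truncate $F$ to a polynomial. Write $F=\sum_jF_j$, with $F_j$ homogeneous of degree $j$, and let $P=\sum_{j\le m}F_j$. Define $a_j\ge0$ by $\|D^jF(0)\|_2^2=a_j^2\,j!\,t^j$. Equation \eqref{eq:parseval} with $u=0$ and $g=0$ shows that $\sum_ja_j^2\le1$. For $k\le j$ we have
\[
\|D^kF_j(u)\|_2\le\frac{\|D^jF(0)\|_2\,\|u\|^{j-k}}{(j-k)!}.
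\]
Using $x^i/i!\le8^{-i}e^{8x}$ for $x\ge0$, we get
\[
\|F_j\|_{u,s}^2\le a_j^2\sum_{k=0}^j\binom jk\Big(\frac ts\Big)^k\frac{(t\|u\|^2)^{j-k}}{(j-k)!}\le a_j^2\,4^{-j}e^{8t\|u\|^2}.
\]
By \eqref{eq:u}, $8t\|u\|^2\le sR^2\le m/5$. The triangle and Cauchy--Schwarz inequalities now give
\[
\|F-P\|_{u,s}^2\le e^{m/5}\Big(\sum_{j>m}a_j2^{-j}\Big)^2\le\frac{e^{m/5}\,4^{-m}}3\le\frac{3^{-m}}3 .
\]

Apply Lemma~\ref{lem:ustat} to each coordinate of $P$. This yields observables $B_k$ such that, for all $\rho\in\Theta$,
\[
\sum_k\Tr\big(\N(\rho)^{\otimes m}(B_k-g_k(\rho))^2\big)\le\|P-g(\rho)\|_{u(\rho),s}^2\le2r+\tfrac23\,3^{-m}.
\]
The $B_k$ need not commute. Lemma~\ref{lem:pgm} replaces them with a single POVM, at the cost of a factor $2$ and an arbitrarily small additive term.
\end{proof}

\subsection{Replacing private messages with a Gaussian query}
\begin{theorem}\label{thm:up}
Suppose that some POVM on $\N(\rho)^{\otimes m}$ achieves risk $r$.
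\begin{enumerate}
\item[(a)] One Gaussian query of precision $t=e^\epsilon\sqrt\Lambda\,m$ achieves risk at most $r$, where $\Lambda$ is the spread.
\item[(b)] Let $\beta>0$, $K>e^{2\epsilon}$ and $\kappa=(Ke^{-\epsilon}-e^\epsilon)/(K-1)$. Whatever the spread, one Gaussian query of precision
\[
t=\frac m\kappa\Big(2+\frac{260\,m\epsilon^2}\beta\Big)^{K/2}
\]
achieves risk at most $2r+\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use the following construction.

Let $G$ be the answer to the query. Draw independent centered Gaussian matrices $Z_1,\dots,Z_m$ whose coordinates have covariance $(m/t)I$, and let $\overline Z$ be their average. Computing covariances shows that the matrices $G+Z_i-\overline Z$ are independent Gaussian queries of precision $t/m$.

Let $\phi:\mathbb R\to[0,1]$ be even, with $\phi(0)=1$ and $\phi(x)=0$ for $|x|>\log L$. Let $\Phi$ be the map that multiplies the $(a,b)$ entry of a matrix by $\phi(\log(\sigma_a/\sigma_b))$. Put $G_i=\Phi(G+Z_i-\overline Z)$. These matrices have trace one and mean $\Phi(\N(\rho))$. If $\sigma_a/\sigma_b\in[1/L,L]$, then $(\sigma_a+\sigma_b)/2\le\sqrt L\sqrt{\sigma_a\sigma_b}$. So whenever $\Tr(\sigma A)=0$,
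\begin{equation}\label{eq:band}
\Var\,\Tr(AG_i)=\frac mt\sum_{a,b}|\Phi(A)_{ab}|^2\,\frac{\sigma_a+\sigma_b}2\le\frac{m\sqrt L}t\,V_\sigma(A).
\end{equation}
The two ends of \eqref{eq:band} are unchanged when a multiple of $I$ is added to $A$. Hence the inequality between them holds for all Hermitian $A$.

\emph{Part (a).} Take $L=\Lambda$, and let $\phi$ be the indicator of $[-\log\Lambda,\log\Lambda]$. Then $\Phi(\N(\rho))=\N(\rho)\ge e^{-\epsilon}\sigma$. Lemma~\ref{lem:tensor} applies with $\kappa=e^{-\epsilon}$.

\emph{Part (b).} We discard the coherences between very different eigenvalues of $\sigma$ while preserving positivity. For $h>0$, let $\Phi_h$ be the map associated with $\phi_h(x)=\max\{0,1-|x|/h\}$. This function is positive definite, so $\Phi_h$ is a positive trace-preserving map that fixes $\sigma$. Choose
\[
e^h=2+\frac{260\,m\epsilon^2}\beta,\qquad \phi=\frac{K\phi_{Kh}-\phi_h}{K-1},\qquad L=e^{Kh}.
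\]
This de la Vall\'ee Poussin multiplier takes values in $[0,1]$ and equals $1$ on $[-h,h]$. Write $\tau=\N(\rho)$ and $\widetilde\tau=\Phi(\tau)$. By \eqref{eq:ref},
\[
\widetilde\tau=\frac{K\Phi_{Kh}(\tau)-\Phi_h(\tau)}{K-1}\ge\frac{Ke^{-\epsilon}-e^\epsilon}{K-1}\,\sigma=\kappa\sigma .
\]
In particular, $\widetilde\tau$ is a state. Since $t=m\sqrt L/\kappa$, Lemma~\ref{lem:tensor} and \eqref{eq:band} give an estimator whose error is at most that of the original POVM on $\widetilde\tau^{\otimes m}$.

It remains to compare $\widetilde\tau^{\otimes m}$ with $\tau^{\otimes m}$. The matrix $\tau-\widetilde\tau$ has nonzero entries only where $|\log(\sigma_a/\sigma_b)|>h$. There we have $2\sigma_a\sigma_b/(\sigma_a+\sigma_b)\le2e^{-h}(\sigma_a+\sigma_b)$. So \eqref{eq:T} and \eqref{eq:norm} give
\[
\|\tau-\widetilde\tau\|_\sigma^2\le4e^{-h}\,\Tr(\sigma T_\rho^2)\le4e^{-h}R^2 .
\]
Let $\mathsf F=\Tr|\tau^{1/2}\widetilde\tau^{1/2}|$. Some POVM $\{M_z\}$ on one copy has outcome distributions $p,\widetilde p$ with $\sum_z\sqrt{p_z\widetilde p_z}=\mathsf F$ \cite{FC}. Therefore
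\[
2(1-\mathsf F)\le\sum_z\frac{(p_z-\widetilde p_z)^2}{p_z}\le e^\epsilon\sum_z\frac{\Tr(M_z(\tau-\widetilde\tau))^2}{\Tr(M_z\sigma)}\le e^\epsilon\|\tau-\widetilde\tau\|_\sigma^2 .
\]
For the last inequality, take $A=\sum_zc_zM_z$ in \eqref{eq:norm}, use $A^2\le\sum_zc_z^2M_z$, and optimize the $c_z$.

Now let $w,\widetilde w$ be the outcome distributions of the original POVM on $\tau^{\otimes m}$ and $\widetilde\tau^{\otimes m}$. Fidelity is multiplicative and does not decrease under measurement, so
\[
\sum_y(\sqrt{w_y}-\sqrt{\widetilde w_y})^2\le2(1-\mathsf F^m)\le4e^\epsilon mR^2e^{-h}\le\beta/8 .
\]
We may assume that the outcomes lie in the unit ball, so the loss is at most $4$. Since $\widetilde w_y\le2w_y+2(\sqrt{w_y}-\sqrt{\widetilde w_y})^2$, the risk under $\widetilde w$ is at most $2r+\beta$.
\end{proof}

Thus, when $\Lambda=O(1)$, the number of users and the precision needed for a task agree up to constants. For general channels one can always take $K=8$, and one can take $K=2$ if $\epsilon\le1/4$. As $\epsilon\to0$, the exponent $K/2$ can be brought arbitrarily close to $1/2$. It cannot be smaller than $1/2$.

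\begin{prop}\label{prop:tight}
For every $q\ge1$ and $0<\epsilon\le1$, there are an $\epsilon$-LDP channel and a binary testing problem with the following property. For each fixed error probability in $(0,1/2)$, $O(q/\epsilon^2)$ messages suffice, whereas a Gaussian query needs precision $\Omega(q^{3/2}/\epsilon^2)$.
\end{prop}
\begin{proof}
The input is a classical vector $v$, either $0$ or an element of $\{\pm q^{-1/2}\}^q$. The problem is to decide whether $v=0$. On the span of $\ket0,\ket1,\dots,\ket q$, put $\ket v=\sum_{j\ge1}v_j\ket j$ and
\[
\sigma=\mathrm{diag}\Big(\frac12,\frac1{2q},\dots,\frac1{2q}\Big),\qquad
\N(v)=\sigma+\Delta_v,\qquad \Delta_v=\frac\eta{2\sqrt q}\big(\ket0\bra v+\ket v\bra0\big).
\]
Since $(1-\eta)\sigma\le\N(v)\le(1+\eta)\sigma$, this channel is $\epsilon$-LDP.

Let $H=\sum_{j\ge1}(\ket{0j}\bra{j0}+\ket{j0}\bra{0j})$, and measure its average over all pairs of messages. The mean is $\eta^2\|v\|^2/(2q)$. We have $\|H\|=1$ and $\Tr_2(H(I\otimes\N(v)))=\Delta_v$. Separating disjoint, overlapping and equal pairs, the variance is at most
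\[
\frac4m\|\Delta_v\|^2+\frac2{m(m-1)}\le\frac{\eta^2}{mq}+\frac2{m(m-1)} .
\]
By Chebyshev's inequality, $m=O(q/\eta^2)$ suffices.

By \eqref{eq:norm}, a Gaussian query amounts to observing a normal vector with mean $\sqrt{2\eta^2/(q+1)}\,v$ and covariance $I/t$. Draw a nonzero $v$ uniformly. The $\chi^2$-divergence of the resulting mixture from the case $v=0$ is
\[
\cosh\Big(\frac{2t\eta^2}{q(q+1)}\Big)^q-1\le\exp\Big(\frac{2t^2\eta^4}{q^3}\Big)-1 .
\]
This must be bounded away from zero, so $t=\Omega(q^{3/2}/\eta^2)$.
\end{proof}

\section{Testing and learning under local privacy}\label{sec:app}
The proof of Theorem~\ref{thm:up} uses only the first two moments of the Gaussian query. In the next two subsections we obtain suitable moments from private classical messages. We then apply Theorem~\ref{thm:down} to learn quantum states.

\subsection{Quantum messages on classical data}
\begin{theorem}\label{thm:classical}
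Consider any non-interactive $\epsilon$-LDP protocol on classical data, with $m$ users, quantum messages and a vector-valued output $Y$. There is a non-interactive classical $\epsilon$-LDP protocol with $km$ users, where
\[
k=\Big\lceil\frac\pi2\,e^\epsilon(e^\epsilon+1)^2\Big\rceil\le60,
\]
whose output $\widehat Y$ satisfies
\[
\E\widehat Y=\E Y,\qquad \E\|\widehat Y-g\|^2\le\E\|Y-g\|^2
\]
for every data distribution and every vector $g$. It uses public randomness only if the original protocol does.
\end{theorem}
\begin{proof}
Condition on the public randomness and consider one user of the quantum protocol. Let $\tau_x$ be the message on input $x$, and let $\sigma$ be one of the $\tau_x$. If the data have distribution $p$, the message is $\tau=\sum_xp_x\tau_x\ge e^{-\epsilon}\sigma$.

Let $\mathcal V$ be the Euclidean space of Hermitian matrices orthogonal to $\sigma^{1/2}$. By \eqref{eq:T}, the vectors
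\[
v_x=\sigma^{-1/4}(\tau_x-\sigma)\sigma^{-1/4}=\sigma^{1/4}T_x\sigma^{1/4}
\]
lie in $\mathcal V$ and have norm at most $R$.

We replace this user by $k$ classical users, who apply a variant of the hemisphere mechanism of \cite{DJW}. A user holding $x$ draws a standard Gaussian $z\in\mathcal V$. The user then sends $z$ together with a random sign $y$ satisfying
\[
\E[y\mid z,x]=\eta\,\frac{\|v_x\|_2}R\,\mathrm{sign}\langle z,v_x\rangle .
\]
The law of $z$ does not depend on $x$, and each sign has probability between $(1-\eta)/2$ and $(1+\eta)/2$. So the mechanism is $\epsilon$-LDP.

The curator forms $\widehat v=\sqrt{\pi/2}\,(R/\eta)\,yz$. Since $R/\eta=e^\epsilon+1$,
\[
\E[\widehat v\mid x]=v_x,\qquad \E\langle a,\widehat v\rangle^2=\frac\pi2(e^\epsilon+1)^2\|a\|_2^2\quad\text{for }a\in\mathcal V .
\]
Let $\overline v$ be the average of the $k$ estimates, and put $G=\sigma+\sigma^{1/4}\overline v\sigma^{1/4}$. Then $\E G=\tau$. The projection of $\sigma^{1/4}A\sigma^{1/4}$ onto $\mathcal V$ has squared norm $V_\sigma(A)$. Hence
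\[
\Var\,\Tr(AG)\le\frac{\pi(e^\epsilon+1)^2}{2k}\,V_\sigma(A)\le e^{-\epsilon}V_\sigma(A).
\]
Do this for each of the $m$ users, with disjoint groups of classical users, and apply Lemma~\ref{lem:tensor}.
\end{proof}

The classical messages can be made finite. It is enough to send $y$ and the signs of $\langle z,v_x\rangle$ for all $x$ in the alphabet, because the curator can resample $z$ given these signs.

Consequently, classical non-interactive lower bounds for the tasks of Section~\ref{sec:risk} extend to quantum messages, up to constants. Consider, for example, deciding whether a distribution on $d$ symbols is uniform or $\alpha$-far from uniform in total variation. Classically, this takes $\Omega(d/(\alpha^2\epsilon^2))$ users with public randomness and $\Omega(d^{3/2}/(\alpha^2\epsilon^2))$ users without it \cite{ACT}.

\begin{cor}
Both lower bounds hold for non-interactive $\epsilon$-LDP protocols with quantum messages and arbitrary collective measurements.
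\end{cor}
\begin{proof}
Reduce the error of the quantum test to a small constant by repetition, apply Theorem~\ref{thm:classical}, and round the output.
\end{proof}

\subsection{Complete privacy and quantum statistical queries}
A quantum statistical query returns $\Tr(M\rho)$ up to a given additive tolerance, for an observable with $\|M\|\le1$. We call $\N$ \emph{completely $\epsilon$-LDP}, with reference state $\sigma$, if it is $\epsilon$-LDP and both maps
\[
e^\epsilon\,\Tr(\cdot)\,\sigma-\N\qquad\text{and}\qquad \N-e^{-\epsilon}\,\Tr(\cdot)\,\sigma
\]
are completely positive. This says that \eqref{eq:ref} survives when the curator is entangled with the input; see \cite{LGY} for privacy against such adversaries. Every $\epsilon$-LDP measurement has this property, with $\sigma$ any of its outputs.

\begin{theorem}\label{thm:complete}
Let $\N$ be completely $\epsilon$-LDP. In both parts of Theorem~\ref{thm:up}, the Gaussian query of precision $t$ can be replaced by at most $84t$ users. Each of them performs a two-outcome $\epsilon$-LDP measurement, chosen at random independently of the others, and announces the choice and the outcome.

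For any $\gamma>0$, these users can in turn be simulated within total variation distance $\gamma$ by at most $84t$ non-adaptive QSQs of tolerance $\gamma/(84t)$.
\end{theorem}
\begin{proof}
Let $\mathcal C(A)=\N^\dag(A)-\Tr(\sigma A)I$, and put $W_j=\mathcal C(X_j)$. Then $u_j(\rho)=\Tr(W_j\rho)$.

Write $\mathcal C(\ket a\bra b)=\sqrt{\sigma_a\sigma_b}\,S_{ab}$. Applying Choi's criterion to the adjoints of the two maps above shows that the Hermitian block matrix $S=(S_{ab})$ has norm at most $R$. Since $\mathcal C(I)=0$, the sum $\sum_jW_j^2$ equals the sum of $\mathcal C(X)^2$ over any orthonormal basis of the Hermitian matrices. Use the basis formed by the matrices $\ket a\bra a/\sqrt{\sigma_a}$ and, for $a<b$,
\[
\frac{\ket a\bra b+\ket b\bra a}{\sqrt{\sigma_a+\sigma_b}},\qquad \frac{i(\ket a\bra b-\ket b\bra a)}{\sqrt{\sigma_a+\sigma_b}} .
\]
This gives
\[
\sum_jW_j^2=\sum_{a,b}\frac{2\sigma_a\sigma_b}{\sigma_a+\sigma_b}\,S_{ab}S_{ba}\le2\sum_a\sigma_a(S^2)_{aa}\le2R^2I .
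\]
By Lemma~\ref{lem:lift}, there are observables $M_\xi$, for $\xi\in\{\pm1\}^q$, with $\|M_\xi\|\le1$ and $\sqrt6R\,\E_\xi[\xi_jM_\xi]=W_j$.

Each user draws $\xi$ uniformly and measures $\{(I\pm\eta M_\xi)/2\}$, obtaining a sign $y$. This measurement is $\epsilon$-LDP. The vector $(\sqrt6R/\eta)\,y\xi$ has mean $u(\rho)$, and its covariance is at most $6(e^\epsilon+1)^2I\le83I$.

Averaging over $\lceil83t/m\rceil$ users gives an unbiased estimate of $u(\rho)$ with covariance at most $(m/t)I$. The trace-one Hermitian matrix with these coordinates can replace $G+Z_i-\overline Z$ in the proof of Theorem~\ref{thm:up}. Since $t\ge m$, the $m$ groups contain at most $84t$ users in total.

Finally, the law of each $y$ is determined by $\Tr(M_\xi\rho)$. One query of tolerance $\gamma/(84t)$ lets us sample $y$ within that total variation distance.
\end{proof}

For these channels, and for non-interactive protocols, this extends the equivalence of \cite{AK} to quantum messages and collective measurements. The opposite simulation is already provided by \cite{AK}, since private measurements are completely private.

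\subsection{Learning an arbitrary class of pure states}
Let $\mathcal S$ be a nonempty class of pure states, regarded as rank-one projectors. We use the Hilbert--Schmidt distance, which on pure states is $\sqrt2$ times the trace distance. Let $m^*(\mathcal S,\alpha,\epsilon)$ be the least number of users of a non-interactive $\epsilon$-LDP protocol that estimates every $\rho\in\mathcal S$ within distance $\alpha$, with probability at least $2/3$. Following the local entropy method of Le Cam and Birg\'e \cite{LeCam,Birge}, define
\[
\mathfrak D_\alpha(\mathcal S)=\sup_{\mathcal P}\frac{\log|\mathcal P|}{\mathrm{diam}(\mathcal P)^2}.
\]
The supremum ranges over sets $\mathcal P\subseteq\mathcal S$ of at least two states with pairwise distances at least $\alpha$. It is taken to be $0$ if there is no such set.

\begin{theorem}\label{thm:pure}
There is a universal constant $C$ such that, for every class $\mathcal S$ of pure states on $\mathbb C^d$, every $\alpha>0$ and every $0<\epsilon\le1$,
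\[
\frac{\mathfrak D_{3\alpha}(\mathcal S)}{20\,\epsilon^2}\le m^*(\mathcal S,\alpha,\epsilon)\le\frac{C\,\mathfrak D_{\alpha/10}(\mathcal S)}{\epsilon^2}.
\]
The upper bound is achieved by a channel that depends only on $d$ and $\epsilon$.
\end{theorem}
\begin{proof}
\emph{The channel.} Let $c_1,\dots,c_d$ be fermionic annihilation operators on a space of dimension $2^d$. Define
\[
Q(X)=2\sum_{a,b}X_{ab}\,c_a^\dag c_b-\Tr(X)I,\qquad \N(X)=2^{-d}\big(\Tr(X)I+\eta\,Q(X)\big).
\]
The Choi matrix of $X\mapsto\sum X_{ab}c_a^\dag c_b$ is $VV^\dag$, with $V=\sum_a\ket a\otimes c_a^\dag$. As $\eta<1$, the map $\N$ is completely positive.

If $X$ is Hermitian with eigenvalues $\lambda_i$, then $Q(X)=\sum_i\lambda_i(2n_i-I)$, where $n_i$ is the occupation number of the $i$-th eigenmode. Under $\sigma=2^{-d}I$, the operators $2n_i-I$ are independent uniform signs. Hence
\[
\Tr(\sigma Q(X))=0,\qquad \Tr(\sigma Q(X)Q(X'))=\Tr(XX'),\qquad \|Q(\rho)\|\le1\ \text{ for states }\rho .
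\]
So $\N$ preserves the trace, and $(1-\eta)\sigma\le\N(\rho)\le(1+\eta)\sigma$. It is therefore $\epsilon$-LDP with reference state $\sigma$. On basis states, it is a noisy unary encoding of the kind used in classical local privacy \cite{EPK}.

Given the answer $G$ to a Gaussian query of precision $t$, define a Hermitian matrix $W$ by $\Tr(XW)=\Tr(Q(X)G)/\eta$. The identities above show that
\begin{equation}\label{eq:gue}
W=\rho+Z/\sqrt\nu,\qquad \nu=\eta^2t,
\end{equation}
where $Z$ is a standard Gaussian Hermitian matrix.

\emph{Upper bound.} Put $\delta=\alpha/10$ and $\mathfrak D=\mathfrak D_\delta(\mathcal S)$. If $\mathfrak D=0$, any element of $\mathcal S$ is a valid answer. Otherwise $\mathfrak D\ge(\log2)/2$. Set $\nu=2000\,\mathfrak D$, take a maximal $\delta$-separated subset of $\mathcal S$, and let $\widehat\rho$ be its point nearest to $W$.

Some point of this subset is at distance $r_0<\delta$ from $\rho$. A point at distance $r\ge2\delta$ from $\rho$ is preferred to it with probability at most
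\[
\exp\Big(-\frac{\nu(r^2-r_0^2)^2}{8(r+r_0)^2}\Big)\le e^{-\nu r^2/32}.
\]
Order the points by their distances $r_1\le r_2\le\cdots$ from $\rho$. The first $k$ points have diameter at most $2r_k$, so $\log k\le4\mathfrak Dr_k^2$. Thus $e^{-\nu r_k^2/64}\le k^{-2}$. Also $r^2e^{-\nu r^2/64}\le64/(e\nu)$ for all $r$. It follows that
\[
\E\|\widehat\rho-\rho\|_2^2\le4\delta^2+\frac{64}{e\nu}\sum_{k\ge1}k^{-2}\le4\delta^2+\frac{39}\nu .
\]

Apply Theorem~\ref{thm:down} with $g(\rho)=\rho$ and $m=\lceil120\nu/\eta^2\rceil=O(\mathfrak D/\epsilon^2)$. We obtain a protocol with output in $\mathcal S$ and risk at most $16\delta^2+157/\nu$. With probability at least $2/3$, its error $r$ satisfies $r^2\le48\delta^2+471/\nu$.

Suppose that this holds and $r>10\delta$. Then $r^2<906/\nu<(\log2)/\mathfrak D$. But the output and $\rho$ form a $\delta$-separated pair in $\mathcal S$, so $\mathfrak D\ge(\log2)/r^2$. This contradiction shows that $r\le\alpha$.

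\emph{Lower bound.} Let $\mathcal P\subseteq\mathcal S$ be $3\alpha$-separated, and let $\N'$ be any $\epsilon$-LDP channel. For $\rho,\rho'\in\mathcal P$, write $\rho-\rho'=\theta(\rho_+-\rho_-)$, where $\rho_\pm$ are states and $\theta=\|\rho-\rho'\|_2/\sqrt2$. Privacy gives
\[
\pm\big(\N'(\rho_+)-\N'(\rho_-)\big)\le(1-e^{-\epsilon})\N'(\rho_\pm)\le R\,\N'(\rho').
\]
So $\N'(\rho)=\tau^{1/2}(I+T)\tau^{1/2}$, where $\tau=\N'(\rho')$ and $\|T\|\le R\theta$. The relative entropy is at most the sandwiched R\'enyi divergence of order $2$ \cite{MDSFT}. Hence
\[
D(\N'(\rho)\|\tau)\le\log\big(1+\|\tau^{1/4}T\tau^{1/4}\|_2^2\big)\le R^2\theta^2\le\tfrac32\,\epsilon^2\,\mathrm{diam}(\mathcal P)^2 .
\]

Draw $\rho$ uniformly from $\mathcal P$. Given the public randomness, additivity and Holevo's bound show that the output has mutual information at most $\frac32m\epsilon^2\,\mathrm{diam}(\mathcal P)^2$ with $\rho$. An estimate within distance $\alpha$ identifies $\rho$. By Fano's inequality, succeeding with probability $2/3$ requires information at least $(\log|\mathcal P|)/13$. Taking the supremum over $\mathcal P$ finishes the proof.
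\end{proof}

In particular, identifying one of $M$ pure states with pairwise distances bounded below by a constant takes $\Theta(\log M/\epsilon^2)$ users, in any dimension. For quadratic phase states on $n$ qubits this is $\Theta(n^2/\epsilon^2)$, although exponentially many QSQs of inverse-polynomial tolerance are needed \cite{AHS}. Thus complete privacy cannot be dropped from Theorem~\ref{thm:complete}. The representation \eqref{eq:gue} also holds for mixed states, so any estimator for that random matrix model yields a private protocol through Theorem~\ref{thm:down}.

The fermionic channel sends $d$ qubits, but shorter messages are possible when $d=2^n$. Sharpening \cite{HLSW}, Aubrun \cite{Aub} showed that there are $J\le C'd$ unitaries $U_i$, for a universal $C'$, such that $\N_0(\rho)=J^{-1}\sum_iU_i\rho U_i^\dag$ satisfies $\|\N_0(\rho)-I/d\|\le1/(2d)$ for all states. Let each user draw a uniform Clifford unitary $V$ and send its description, together with the $n$-qubit state $(1-\eta)I/d+\eta\,\N_0(V\rho V^\dag)$.

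This channel $\N$ is $\epsilon$-LDP with a maximally mixed reference state. The Clifford group is a $2$-design, so for traceless Hermitian $\Delta$ and $d\ge2C'$,
\[
\|\N(\Delta)\|_\sigma^2=\eta^2d\;\frac{J^{-2}\sum_{i,j}|\Tr(U_i^\dag U_j)|^2-1}{d^2-1}\,\|\Delta\|_2^2\ge\frac{\eta^2}{2C'}\|\Delta\|_2^2 .
\]
Its Gaussian query therefore yields \eqref{eq:gue} with $\nu=\eta^2t/(2C')$, and the upper bound of Theorem~\ref{thm:pure} follows in the same way.

\appendix
\section{Two auxiliary lemmas}
The first lemma is a minimax form of the near-optimality of the pretty good measurement \cite{BK,MLMW}. The second is the dual form of the noncommutative Khintchine inequality \cite{LP,HM}. We include short proofs of the versions that we use.

\begin{lemma}\label{lem:pgm}
Let $\{\tau_\theta\}_{\theta\in\Theta}$ be full-rank states, and let $g(\theta)$ be vectors in the unit ball of a Euclidean space. Suppose that observables $B_k$ satisfy
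\[
\sum_k\Tr\big(\tau_\theta(B_k-g_k(\theta))^2\big)\le r\qquad\text{for all }\theta .
\]
Then, for every $\gamma>0$, some POVM with outcomes in $g(\Theta)$ has risk at most $2r+\gamma$.
\end{lemma}
\begin{proof}
Suppose first that $\Theta$ is finite, and fix a prior $\pi$. Let $S=\sum_\theta\pi_\theta\tau_\theta$ and $S_k=\sum_\theta\pi_\theta g_k(\theta)\tau_\theta$. Measure the POVM $\{\pi_{\theta'}S^{-1/2}\tau_{\theta'}S^{-1/2}\}$ and output $g(\theta')$. The joint law of $(\theta,\theta')$ is symmetric, so
\[
\E\|g(\theta)-g(\theta')\|^2=2\,\E\|g(\theta)\|^2-2\sum_k\|S^{-1/4}S_kS^{-1/4}\|_2^2 .
\]
Expanding $\|S^{-1/4}S_kS^{-1/4}-S^{1/4}B_kS^{1/4}\|_2^2\ge0$ gives
\[
\|S^{-1/4}S_kS^{-1/4}\|_2^2\ge2\Tr(S_kB_k)-\Tr(S^{1/2}B_kS^{1/2}B_k)\ge2\Tr(S_kB_k)-\Tr(SB_k^2).
\]
Thus the Bayes risk is at most $2r$. It is bilinear in the prior and the POVM, and both range over compact convex sets. By the minimax theorem, one POVM has risk at most $2r$ for every $\theta$.

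In general, the pairs $(\tau_\theta,g(\theta))$ form a bounded subset of a finite-dimensional space. The expected loss is Lipschitz in this pair, uniformly over POVMs with outcomes in the unit ball. So it suffices to apply the finite case to a fine enough net.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $W_1,\dots,W_q$ be Hermitian with $\sum_jW_j^2\le s^2I$, where $s>0$. There are Hermitian matrices $H_\xi$, for $\xi\in\{\pm1\}^q$, with $\|H_\xi\|\le\sqrt3\,s$ and $\E_\xi[\xi_jH_\xi]=W_j$ for all $j$.
\end{lemma}
\begin{proof}
Let $Y=\sum_j\xi_jW_j$. Then
\[
\E Y^4=\Big(\sum_jW_j^2\Big)^2+\sum_{i\ne j}W_iW_j^2W_i+\sum_{i\ne j}W_iW_jW_iW_j\le3s^4I .
\]
Here the last sum is at most the middle one, because $B^2+(B^\dag)^2\le BB^\dag+B^\dag B$ for $B=W_iW_j$.

Let $Y'$ be $Y$ with its eigenvalues clipped to $[-\lambda,\lambda]$, where $\lambda=\sqrt3\,s/2$. Since $|y|-\lambda\le y^2/(4\lambda)$, we have $(Y-Y')^2\le Y^4/(16\lambda^2)$. By Bessel's inequality, the residual coefficients $W_j'=\E[\xi_j(Y-Y')]$ satisfy
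\[
\sum_j(W_j')^2\le\E(Y-Y')^2\le\frac{s^2}4\,I .
\]
Repeat the construction with the $W_j'$ and $s/2$, and so on. The sum of the clipped matrices has the required coefficients, and its norm is at most $\lambda(1+\frac12+\frac14+\cdots)=\sqrt3\,s$.
\end{proof}

\end{document}
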